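# Optimal Cardinality Bounds for Cubical Covers in Mapper

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm covers the image $Y\subseteq\mathbb R^k$ of a lens with overlapping boxes, using $n$ intervals per axis and overlap fraction $p$. Simi (2025) proved that this cover has a subcover with at most $(2n(2-p)/p)^d$ boxes, where $d$ is the doubling dimension of $Y$. We replace this estimate with the exact worst-case value. For $p\le1/2$ we then determine the dependence on $k$, up to factors $2^{O(d)}$. For the standard cover the worst case is $n^d\min\{p^{-d},2^k\}$, and the greedy proximity-net algorithm always stays within this order. A random translation of the grid lowers it to $(n\min\{1/p,k/d\})^d$. Our main lower bound shows that for $d\ge2$ no grid does better, even if every breakpoint on every axis is chosen after seeing the data. Finally, we find the optimal exponential rate in $k$ for the size of the whole cover, with and without translation.

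## 1 Introduction

The *Mapper algorithm* (Singh et al., 2007) summarizes a dataset by a graph. It maps the data to $\mathbb R^k$ through a *lens*, covers the image $Y$ with overlapping boxes, and clusters the preimage of each box. Every nonempty box costs one call to the clustering routine and contributes at least one node. The number of boxes therefore affects both the running time and the readability of the graph.

Ball Mapper (Dłotko, 2019) controls this number by using balls centered on an $\epsilon$-net, whose size obeys a packing bound (Krauthgamer and Lee, 2004). Simi (2025) showed that one can keep the evenly spaced boxes of the *standard cubical cover* and still have an intrinsic bound. By Theorem 2 of that paper, some subcover has at most

$$\left(2n\cdot\frac{2-p}{p}\right)^{d}\tag{1}$$

boxes, where $d=\dim(Y)$ is the doubling dimension. The same paper builds subcovers with a greedy algorithm called *proximity-net*. We know of no later improvement of (1). It leaves three questions open:

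1. Is (1) optimal? It diverges as $p\to0$, although $n^k$ boxes always suffice.
2. Does proximity-net achieve it? The estimate given there for the algorithm is the one for the whole cover (Corollary 1), which is $3^k$ times larger. That paper also asks whether the factor $3^k$ can be reduced.
3. How much can be gained by placing the grid differently?

The closest earlier result on the third question comes from nearest neighbor search. Emiris, Margonis and Psarros (2019, Lemma 11) bound the expected number of cells of a randomly shifted grid that meet a doubling subset of $\ell_1$. Our upper bound for translated grids uses their averaging argument, at an optimized scale. We are not aware of an earlier matching lower bound, for translated grids or for grids adapted to the data.

In this work we answer all three questions. Write $q=p/(1-p)$. Theorem 1 shows that the exact form of (1) is $\lambda^{\lfloor\log_2(n/q)\rfloor+1}$, where $\lambda=2^d$. This value is attained for all integers $\lambda\ge3$, $n\ge2$ and all $p\le1/2$. Any further gain must therefore involve $k$, and Theorems 2–4 determine it. For integers $2\le d\le k$, $n\ge16$ and $p\le1/2$, the worst-case size of a smallest subcover lies between the following bounds.

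| Grid | Lower bound | Upper bound, achieved by proximity-net |
|---|---|---|
| Standard | $(n/32)^d\min\{q^{-d},2^k\}$ | $(4n)^d\min\{q^{-d},2^k\}$ |
| Best grid for the data | $(2^{-80}\,n\min\{1/q,k/d\})^d$ | $(2e\,n\min\{1/q,k/d\})^d$ |

In particular, every run of proximity-net returns fewer boxes than (1), with no factor $3^k$. The second upper bound already holds in expectation for a random translation, which ignores the data. For fixed $d$ it is polynomial in $k$, uniformly in $p$. Lastly, Theorem 5 treats the whole cover: the optimal base in place of $3$ is $2$ when $p<1/2$, and it is $2^{p/(1-p)}$ after a translation. We have not tried to optimize the constant $2^{-80}$.

## 2 Preliminaries

Throughout, $Y\subseteq\mathbb R^k$ is compact and no coordinate is constant on $Y$. We rescale the axes so that $Y$ is *normalized*: every coordinate has minimum $0$ and maximum $n$ on $Y$. Distances are measured in the $L_\infty$-norm, so $\operatorname{diam}Y=n$. Up to the factor $n$, this is the metric used in the proof of (1).

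**Definition 1** (Krauthgamer and Lee, 2004). *The doubling constant $\lambda(Y)$ is the least integer $\lambda$ such that every $A\subseteq Y$ can be covered by $\lambda$ sets of diameter at most $\frac12\operatorname{diam}A$. The doubling dimension is $\dim(Y)=\log_2\lambda(Y)$.*

A normalized set satisfies $1\le\dim(Y)\le k$. In all upper bounds, $d$ is any real number with $\dim(Y)\le d\le k$. Let $N(r)$ be the least number of subsets of diameter strictly less than $r$ that cover $Y$.

**Proposition 1.** *Let $s\ge0$ be the least integer with $n2^{-s}<r$. Then $N(r)\le\lambda(Y)^s$. In particular, $N(r)\le(2n/r)^d$ for $0<r\le2n$.*

*Proof.* Apply Definition 1 $s$ times. If $r\le 2n$, the minimality of $s$ gives $2^s\le2n/r$. ☐

**Remark 1.** The doubling constant can also be defined with balls centered in $Y$, as in the proof of (1). One more halving is then needed in Proposition 1, so all our upper bounds hold under that convention with $2n$ in place of $n$. Theorem 1 then gives $\max\{1,4n(1-p)/p\}^d$, which is still smaller than (1). Our lower bounds refer to Definition 1.

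We also use the inequality of Hoeffding (1963). If $X$ is a sum of $l$ independent random variables, each with values in an interval of length $1$, then for $x\ge0$ each of the events $X\ge\mathbb EX+x$ and $X\le\mathbb EX-x$ has probability at most $\exp(-2x^2/l)$.

### 2.1 Grids and the Standard Cubical Cover

Fix $p\in(0,1)$ and put $q=p/(1-p)$. The condition $p\le1/2$ is equivalent to $q\le1$.

**Definition 2.** *A grid is a tuple $W=(W_1,\dots,W_k)$ of locally finite subsets of $\mathbb R$, each unbounded in both directions, in which consecutive elements are at distance at most $1$. The elements of $W_i$ are the walls on axis $i$. A choice of consecutive walls $w_i<w_i'$ on each axis determines a cell and its box, respectively*

$$\prod_{i=1}^k[w_i,w_i')\qquad\text{and}\qquad\prod_{i=1}^k\left(w_i-\frac q2,\ w_i'+\frac q2\right).$$

*We write $\mathcal{CC}_Y(W)$ for the family of boxes that meet $Y$. For $t\in[0,1)^k$, the translated grid $W^t$ has walls $t_i+\mathbb Z$ on axis $i$.*

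The standard cubical cover $\mathcal{CC}_Y^{n,p}$ consists of the boxes of $\mathcal{CC}_Y(W^0)$ whose cells lie in $[0,n]^k$. Its intervals have length $1+q=1/(1-p)$, and adjacent ones overlap in a fraction $p$ of this length. For the standard cover, we close the last cell of each axis at $n$.

We count two boxes separately even if they have the same intersection with $Y$. This can only increase cardinalities, and it does not change the size of a smallest subcover.

### 2.2 Proximity-Net

Proximity-net (Simi, 2025) repeats one step until $Y$ is covered: pick any uncovered point, and add the box of the cell that contains it. This makes sense for every grid. Part (b) of the next lemma uses the usual packing argument for greedy nets.

**Lemma 1.** *The following hold for the standard cover and for every $\mathcal{CC}_Y(W)$.*

*(a) Every nonempty subset of $Y$ of diameter less than $q$ lies in a box.*

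*(b) The number of boxes returned by any run of proximity-net is at most $N(q/2)$, and at most the number of cells that meet $Y$.*

*(c) If $x_i\le w-q/2$ and $y_i\ge w+q/2$ for a wall $w$ on axis $i$, then no box contains both $x$ and $y$. In this case we say that $w$ separates them.*

*Proof.* The box of a cell contains the open ball of radius $q/2$ around each point of the cell. For (a), apply this to the center of the bounding box of the subset. For (b), the same fact shows that the selected points are pairwise at distance at least $q/2$. They also lie in distinct cells. For (c), an interval $(w'-q/2,w''+q/2)$ containing $x_i$ and $y_i$ has $w'<w<w''$, so $w'$ and $w''$ are not consecutive walls. ☐

## 3 Cubical Covers of Optimal Cardinality

We begin with two constructions used in the lower bounds. The first one takes care of normalization. Write $\mathbf 0=(0,\dots,0)$ and $\mathbf n=(n,\dots,n)$.

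**Lemma 2.** *Let $M\subseteq[n/4,n/2]^k$ be finite with $\dim(M)\le d$, where $d\ge1$. Then $Y=M\cup\{\mathbf 0,\mathbf n\}$ is normalized and $\dim(Y)\le d$.*

*Proof.* Let $A\subseteq Y$ have at least two points, and suppose that $A\not\subseteq M$. It suffices to remove one point so that the diameter is at least halved.

If $A$ contains $\mathbf 0$ and $\mathbf n$, its diameter is $n$, and removing $\mathbf n$ leaves diameter at most $n/2$. If it contains only $\mathbf n$, its diameter is at least $n/2$, and removing $\mathbf n$ leaves at most $n/4$. If it contains only $\mathbf 0$, its diameter is the largest coordinate $b\le n/2$ occurring in $A$, and removing $\mathbf 0$ leaves at most $b-n/4\le b/2$. ☐

**Definition 3.** *For integers $d,m\ge1$, $L\ge0$ and a real $h>0$, let*

$$Z(m,h,L)=\{0,\dots,m-1\}^d\times(\{0,1\}^d)^L.$$

*The distance between distinct points $(z,\omega)$ and $(z',\omega')$ is $h\|z-z'\|_\infty$ if $z\ne z'$. If $z=z'$, it is $h2^{-j}$, where $j\in\{1,\dots,L\}$ is the first position at which the words $\omega$ and $\omega'$ differ.*

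We view this space as the set of leaves of a forest. The *roots* are the points $z$, and the *nodes of depth $j$* are the pairs $(z,\omega_1\cdots\omega_j)$. Each node of depth less than $L$ has $2^d$ children.

**Lemma 3.** *We have $\dim Z(m,h,L)\le d$. Suppose that $n\ge8$, $h\le2$ and $h(m-1)\le n/4$, and fix an integer $w_0\in[n/4+1/2,\,n/2-1/2]$. Then the $d(L+1)$ functions*

$$\frac n4+hz_a,\qquad w_0+h2^{-j}\left(\omega_{j,a}-\frac12\right)\qquad(1\le a\le d,\ 1\le j\le L)\tag{2}$$

*define an isometric embedding into $[n/4,n/2]^{d(L+1)}$.*

*Proof.* If a subset with at least two points lies under a single root, split it according to the first letter that is not constant on it. Otherwise its diameter $D\ge h$ is determined by its roots. Bisect every side of the bounding box of these roots. This gives at most $2^d$ parts, each of diameter at most $\max\{D/2,h/2\}=D/2$.

The first group of functions in (2) realizes the distances between points under different roots. The second group realizes the distances under a single root, and each of its functions varies by at most $h/2$. The ranges follow from the hypotheses. ☐

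An isometric embedding stays isometric when we append $1$-Lipschitz coordinates, for instance constant ones.

### 3.1 The Exact Intrinsic Bound

**Theorem 1.** *Let $p\in(0,1)$, and let $s\ge0$ be the least integer with $2^s>n(1-p)/p$. Then $\mathcal{CC}_Y^{n,p}$ has a subcover $\mathcal C$ with*

$$|\mathcal C|\le\lambda(Y)^s\le\max\left\{1,\ 2n\cdot\frac{1-p}{p}\right\}^{\dim(Y)}.$$

*Conversely, let $\lambda\ge3$ and $n\ge2$ be integers and let $p\le1/2$. Then for some $k$ there is a finite normalized $Y\subseteq\mathbb R^k$ with $\lambda(Y)\le\lambda$ such that every subcover has at least $\lambda^s$ boxes.*

*Proof.* The upper bound follows from Lemma 1(a) and Proposition 1 with $r=q$.

For the converse, consider the words $\{1,\dots,\lambda\}^s$. Put $\rho(x,y)=n2^{1-j}$, where $j$ is the first position at which $x$ and $y$ differ. This is an ultrametric, and splitting a set by its first nonconstant letter shows that the doubling constant is at most $\lambda$. By the minimality of $s$, all nonzero distances are at least $q$.

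In the style of Fréchet's embedding, we define one coordinate $f_{xy}$ for each ordered pair $x\ne y$. Let $j$ be the first position at which they differ.

- If $j=1$, let $f_{xy}$ be $0$ on the words that start with $x_1$, and $n$ on all other words.
- If $j\ge2$, let $f_{xy}$ be $1-q/2$ on the words that start with $x_1\cdots x_j$, and $1-q/2+\rho(x,y)$ on the other words that start with $x_1$. Choose a letter other than $x_1$, and let $f_{xy}$ be $0$ on the words that start with it. Let $f_{xy}$ be $n$ on the remaining words, which exist because $\lambda\ge3$.

In the second case $\rho(x,y)\le n/2$, so all values lie in $[0,n]$. Words with different first letters are at distance $n$. Words with the same first letter and different values of $f_{xy}$ are at distance at least $\rho(x,y)$. Hence $f_{xy}$ is $1$-Lipschitz. It attains both $0$ and $n$, and $f_{xy}(y)-f_{xy}(x)=\rho(x,y)$.

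These coordinates therefore embed the words isometrically as a normalized set $Y$. On the axis of $f_{xy}$, the wall $1$ separates $x$ from $y$. So every box contains at most one of the $\lambda^s$ points. ☐

### 3.2 Dependence on the Lens Dimension

From now on $p\le1/2$, which is the range for which the vp-tree algorithms for cubical covers in Simi (2025) are stated.

**Theorem 2.** *Every run of proximity-net on the standard cubical cover returns at most*

$$(4n)^d\min\{q^{-d},2^k\}$$

*boxes. Conversely, for all integers $1\le d\le k$ and $n\ge8$, there is a finite normalized $Y\subseteq\mathbb R^k$ with $\dim(Y)\le d$ such that every subcover of $\mathcal{CC}_Y^{n,p}$ has at least $(n/32)^d\min\{q^{-d},2^k\}$ boxes.*

*Proof.* A set of diameter less than $1$ meets at most $2^k$ cells. By Lemma 1(b), the output has at most $\min\{N(q/2),2^kN(1)\}$ boxes. Proposition 1 gives the upper bound.

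For the converse, take

$$m=\lfloor n/8\rfloor+1,\qquad h=2,\qquad L=\min\{\lfloor\log_2(2/q)\rfloor,\ \lfloor k/d\rfloor-1\}.$$

Embed $Z(m,h,L)$ by (2), append coordinates equal to $w_0$ until there are $k$, and apply Lemma 2.

Points under different roots are at distance at least $2\ge1+q$, so they share no box. Distinct points under the same root take the values $w_0\pm2^{-j}$ on some axis, with $2^{-j}\ge2^{-L}\ge q/2$. They are thus separated by $w_0$. Every subcover therefore has at least

$$m^d2^{dL}\ge(n/8)^d\min\{q^{-d},2^{k-2d}\}\ge(n/32)^d\min\{q^{-d},2^k\}$$

boxes. ☐

**Remark 2.** Since $4n/q=n(4-4p)/p<2n(2-p)/p$, the bound for the algorithm in Theorem 2 is smaller than the existence bound (1).

### 3.3 Translated Grids

In the example of Theorem 2, many coordinates oscillate slightly around a wall. A random translation makes this unlikely. Put

$$\mu=\min\{1/q,\ k/d\}.$$

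The averaging step in the next proof is that of Emiris, Margonis and Psarros (2019, Lemma 11).

**Theorem 3.** *Let $t$ be uniform in $[0,1)^k$, and let $G(t)$ be the largest number of boxes returned by a run of proximity-net on the grid $W^t$. Then*

$$\mathbb E\,G(t)\le(2e\,n\mu)^d.$$

*Proof.* Lemma 1(b) gives $G(t)\le(4n/q)^d$ for every $t$, and $4<2e$.

Next, cover $Y$ by $N(r)$ sets of diameter less than $r=d/k$. Let $\prod_i[\alpha_i,\beta_i]$ be the bounding box of one of them. It meets

$$\prod_{i=1}^k\bigl(1+|(t_i+\mathbb Z)\cap(\alpha_i,\beta_i]|\bigr)$$

cells. The factors are independent and have mean at most $1+r$. So the expected number of cells that meet $Y$ is at most $(2n/r)^d(1+r)^k\le(2enk/d)^d$. We conclude with Lemma 1(b). ☐

### 3.4 Grids Adapted to the Data

One could hope to improve on Theorem 3 by choosing the translation, or even each wall, after looking at $Y$. In the worst case this gains only a factor $2^{O(d)}$.

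**Theorem 4.** *Let $2\le d\le k$ and $n\ge16$ be integers, and let $p\le1/2$. There is a finite normalized $Y\subseteq\mathbb R^k$ with $\dim(Y)\le d$ such that, for every grid $W$, every subcover of $\mathcal{CC}_Y(W)$ has at least*

$$\left(2^{-80}\,n\mu\right)^d$$

*boxes.*

We append random Lipschitz coordinates to the forest of Definition 3. A wall that crosses a node will cross each child with probability almost $1/2$, and will occasionally separate two children. Thus about $k$ walls can keep separating children for about $\log_2(k/d)$ levels. At depth $j$, choosing the wall amounts to choosing only $j$ bits, while the wall crosses about $2^{(d-1)j}$ independent nodes. For $d\ge2$, this allows a union bound over all grids, one level at a time.

*Proof.* If $\mu<2^{59}$, apply Lemmas 3 and 2 to $Z(\lfloor n/8\rfloor+1,2,0)$, with constant coordinates appended. The boxes of any grid are open and have sides at most $2$. So at least $(n/8)^d$ boxes are needed, which is enough. Assume from now on that $\mu\ge2^{59}$.

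*Step 1: parameters.* Set

$$L=\lfloor\log_2\mu\rfloor-58,\qquad K=2^{L+25}d,\qquad H=2^{32},\qquad u=1/H,$$

$$P=\lfloor n/16\rfloor,\qquad m=HP,\qquad h=4u.$$

Since $2^{L+58}\le\mu$, we have

$$HK\le k/2,\qquad d(L+1)\le k/2,\qquad q\le u2^{-L}.\tag{3}$$

Also $hm=4P\le n/4$, so Lemma 3 applies to $Z=Z(m,h,L)$. For $0\le j<L$ put

$$\varepsilon_j=2^{-8-\min\{j,L-j\}/6},\qquad T_j=\varepsilon_j^3K2^{-j}.$$

Then $\sum_j\varepsilon_j\le2^{-7}/(1-2^{-1/6})<1/8$. Bounding the minimum by $L-j$ and by $j$ in turn gives

$$T_j\ge2d,\qquad T_j\ge2^{-24-3j/2}K.\tag{4}$$

Finally, let $K_0=K$ and $K_{j+1}=(1/2-2\varepsilon_j)K_j$. Then

$$K_j\ge K2^{-j}\Bigl(1-4\sum_l\varepsilon_l\Bigr)\ge K2^{-j-1}.\tag{5}$$

*Step 2: random coordinates.* For $b\in\{0,\dots,m-1\}$, *column $b$* consists of the roots $z$ with $z_1=b$, together with their descendants. Let

$$I_b=\frac n4+1+[ub,\ u(b+1)).$$

We define $HK$ independent random functions $f_i\colon Z\to\mathbb R$. For each $i$, every node is either *active*, with a half-open interval called its *window*, or *frozen* at a real value. The roots of column $b$ are active with window $I_b$. The children of a frozen node are frozen at the same value. If a node of depth $j<L$ is active with window $[\alpha,\beta)$, then each child independently becomes

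- frozen at $\alpha-q/2$, or frozen at $\beta+q/2$, with probability $\varepsilon_j$ each;
- active with the left half, or with the right half, of $[\alpha,\beta)$, with probability $1/2-\varepsilon_j$ each.

At a frozen leaf, $f_i$ is the frozen value. At an active leaf, $f_i$ is the left endpoint of the window.

Below an active node with window $[\alpha,\beta)$, all values lie in $[\alpha-q/2,\beta+q/2]$. Consider two leaves whose last common ancestor has depth $j<L$. By (3), their values differ by at most $u2^{-j}+q\le h2^{-j-1}$, which is their distance. For leaves under roots $z\ne z'$, the values differ by at most $u|z_1-z_1'|+u+q\le h\|z-z'\|_\infty$. So every $f_i$ is $1$-Lipschitz. Its values lie in $[n/4,\ n/4+P+3/2]\subseteq[n/4,n/2]$.

Take $f_1,\dots,f_{HK}$ as the first coordinates. Append the functions (2), and then coordinates equal to $w_0$ until there are $k$. This is possible by (3). For every outcome, Lemmas 3 and 2 give a normalized set $Y\subseteq\mathbb R^k$ with $\dim(Y)\le d$ that contains an isometric copy of $Z$.

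*Step 3: a fixed choice of walls.* A *test* consists of a column $b$, a set $S\subseteq\{1,\dots,HK\}$ of size $K$, and points $w_i\in I_b$ for $i\in S$. Fix a test. For a node $v$ of column $b$, let

$$S_v=\{i\in S:\ v\text{ is active for }i\text{ and its window contains }w_i\}.$$

A node $v$ of depth $j$ is *rich* if $|S_v|\ge K_j$. All roots of the column are rich. A node $v$ of depth less than $L$ *fails* if it is rich and at least one of the following holds:

(i) some child of $v$ is not rich;

(ii) there are two children of $v$ such that no $i\in S_v$ freezes them at different values.

Condition on the states of all nodes of depth at most $j$, for all $i$. This determines the sets $S_v$ at depth $j$, and the failures at depth $j$ are then independent.

Let $v$ be rich of depth $j$. For a child $v'$, the number $|S_{v'}|$ is binomial with parameters $|S_v|$ and $1/2-\varepsilon_j$. By Hoeffding's inequality, $v'$ is not rich with probability at most $\exp(-2\varepsilon_j^2K_j)$. A given pair of children satisfies (ii) with probability $(1-2\varepsilon_j^2)^{|S_v|}$, which has the same upper bound. There are $2^d+\binom{2^d}{2}\le4^d$ such events. By (5), $v$ fails with probability at most

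$$\gamma_j=4^d\exp(-T_j/\varepsilon_j),$$

and $\gamma_j\le1$ by (4).

The column has $R_j=m^{d-1}2^{dj}$ nodes of depth $j$, and $R_j\ge m4^j$ because $d\ge2$. A union bound over sets of nodes shows that at least $\varepsilon_jR_j$ of them fail with probability at most

$$2^{R_j}\gamma_j^{\varepsilon_jR_j}\le\exp\bigl(R_j(d-T_j)\bigr)\le\exp(-R_jT_j/2)\le\exp\bigl(-Km2^{-25+j/2}\bigr).\tag{6}$$

Here we used $\ln2+\varepsilon_jd\ln4\le d$, and then both parts of (4).

*Step 4: all choices of walls.* Divide $I_b$ into $2^{j+1}$ equal half-open intervals. The failures at depth $j$ depend on $w_i$ only through the interval that contains it. So at depth $j$ it suffices to consider

$$m\binom{HK}{K}2^{(j+1)K}\le\bigl(em^22^{j+1}\bigr)^K$$

tests. Since $m\ge2^{32}$, we have $m2^{-25}\ge2\ln m+6$. Together with $2^{j/2}\ge1+j/3$, this gives $m2^{-25+j/2}\ge2\ln m+6+2j$. By (6), the probability that some test has at least $\varepsilon_jR_j$ failures at some depth $j$ is at most

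$$\sum_{j\ge0}\exp\bigl(K(1+(j+1)\ln2-6-2j)\bigr)\le\sum_{j\ge0}e^{-4-j}<1.$$

Fix an outcome for which this does not happen. This determines $Y$.

For a given test, call a leaf of its column a *survivor* if none of its ancestors fails. At least a fraction $1-\sum_j\varepsilon_j\ge1/2$ of the leaves of the column survive. By induction on the depth, all ancestors of a survivor are rich.

*Step 5: counting boxes.* Let $W$ be any grid. For each $l\in\{0,\dots,P-1\}$, the interval $n/4+1+[l,l+1)$ contains a wall on every axis, and it is the union of $H$ of the intervals $I_b$. By the pigeonhole principle, one of these intervals contains a wall $w_i\in W_i$ for $K$ different indices $i\le HK$. This gives $P$ tests in distinct columns, with at least $\frac12Pm^{d-1}2^{dL}$ survivors in total.

Consider two survivors under the same root. Their last common ancestor $v$ is rich and does not fail. So for some $i\in S_v$, their $i$-th coordinates are $\alpha-q/2$ and $\beta+q/2$, where $[\alpha,\beta)$ is the window of $v$. This window contains the wall $w_i$, which therefore separates them.

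A box thus contains at most one survivor under each root. Its sides are open intervals of length at most $2$. By the first group of coordinates in (2), it contains points under at most $(2/h)^d=(H/2)^d$ roots. Hence every subcover has at least

$$\frac{P(HP)^{d-1}2^{dL}}{2(H/2)^d}\ge\frac{(P2^L)^d}{H}$$

boxes. Since $P\ge n/32$, $2^L\ge2^{-59}\mu$ and $H\le2^{16d}$, this is at least $(2^{-80}n\mu)^d$. ☐

**Remark 3.** The hypothesis $d\ge2$ is necessary. Appendix A shows that for $d=1$ the statement is false with any positive constant in place of $2^{-80}$. We do not determine the optimal order in that case.

### 3.5 Cardinality of the Whole Cover

We now turn to the factor $3^k$ in Corollary 1 of Simi (2025).

**Theorem 5.** *(a) The standard cubical cover satisfies*

$$|\mathcal{CC}_Y^{n,p}|\le2^k\left(2n\cdot\frac{1-p}{1-2p}\right)^d\quad\text{if }p<\tfrac12,\qquad|\mathcal{CC}_Y^{n,1/2}|\le3^k(2n)^d.$$

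*For $n\ge8$ and every $k$, there are sets with $\dim(Y)=1$ that meet at least $2^k$ and $3^k$ boxes, respectively.*

*(b) Let $p\le1/2$ and $B=(2nk)^d$. For uniform $t\in[0,1)^k$, with probability at least $3/4$,*

$$|\mathcal{CC}_Y(W^t)|\le B\cdot2^{\,qk+1+\sqrt{k\ln(4B)/2}}.$$

*The diagonal of $[0,n]^k$, which has doubling dimension $1$, meets at least $2^{qk}$ boxes for every $t$.*

*Proof.* (a) The intervals with indices $j$ and $j+2$ on an axis are at distance $1-q$. So for $q<1$, a set of diameter less than $1-q$ meets at most $2^k$ boxes. For $q=1$, the intervals with indices $j$ and $j+3$ are at distance $1$, so a set of diameter less than $1$ meets at most $3^k$ boxes. Both bounds now follow from Proposition 1.

For the examples we use Lemma 2. The single point $(w_0,\dots,w_0)$ lies in $2^k$ boxes. For $p=1/2$, choose a cell center $c\in[n/4+1/5,\,n/2-1/5]^k$. List the vectors of $\{-1,1\}^k$ as $e_1,\dots,e_{2^k}$, and let $M=\{c+5^{-l}e_l\}_l$. On each axis, a point slightly to one side of $c$ lies both in the interval of the cell of $c$ and in the neighboring interval on that side. Hence $M$ meets $3^k$ boxes.

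A subset of $M$ with at least two points and least index $l$ has diameter at least $4\cdot5^{-l-1}$. Removing the point of index $l$ leaves diameter at most $2\cdot5^{-l-1}$. So $\dim(M)=1$.

(b) Cover $Y$ by at most $B$ sets of diameter less than $1/k$. Fix one of them, and let $\nu_i$ be the number of intervals on axis $i$ that meet the $i$-th side of its bounding box. This is the number of points of $t_i+\mathbb Z$ in a fixed open interval of length at most $1+q+1/k$. So the $\nu_i$ are independent, each lies almost surely in a set of two consecutive integers, and $\mathbb E\nu_i\le1+q+1/k$.

The set meets at most $\prod_i\nu_i\le2^{\sum_i(\nu_i-1)}$ boxes. By Hoeffding's inequality, the exponent exceeds $qk+1+\sqrt{k\ln(4B)/2}$ with probability at most $1/(4B)$. A union bound gives the upper bound.

For the diagonal, fix $t$ and take $x$ uniform in $[0,1)$. On each axis, $x$ is at distance less than $q/2$ from a wall with probability $q$, and it then lies in two intervals. For some $x$ this happens on at least $qk$ axes, and then $(x,\dots,x)$ lies in at least $2^{qk}$ boxes. ☐

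**Remark 4.** For fixed $n$ and $d$, the worst-case size of the whole cover after the best translation is therefore $(2^{p/(1-p)}+o(1))^k$ as $k\to\infty$. For the overlaps $p=1/8$, $1/4$ and $1/2$ used in the experiments of Simi (2025), the bases are about $1.10$, $1.26$ and $2$.

## Appendix A: Doubling Dimension One

For $d=1$ and $k=1/q=m^2$ we have $\mu=m^2$. The next result gives subcovers of size $o(\mu)$ as $m\to\infty$ with $n$ fixed, which proves Remark 3.

**Proposition 2.** *Let $m$ be a positive integer, let $k=1/q=m^2$, and suppose that*

$$\theta=\left(\frac{2\ln(4k)}{m}\right)^{1/(4n)}\le1.$$

*For every normalized $Y\subseteq\mathbb R^k$ with $\dim(Y)=1$, there is a $t$ such that $\mathcal{CC}_Y(W^t)$ has a subcover with at most $2nm+8\theta nm^2$ boxes.*

*Proof.* Cover $Y$ by at most $2nm$ sets of diameter less than $1/m$. Mark each set independently with probability $\theta$.

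On each axis, consider the $m$ shifts $\tau\in\{0,1/m,\dots,(m-1)/m\}$. Say that $\tau$ *cuts* a set on this axis if the projection of the set meets two of the intervals $[\tau+j,\tau+j+1)$, $j\in\mathbb Z$. On a given axis, each set is cut by at most one shift. So different shifts cut disjoint families of sets, and at least $m/2$ shifts cut at most $4n$ sets each. The probability that every shift on this axis cuts an unmarked set is therefore at most

$$(1-\theta^{4n})^{m/2}\le\exp(-\theta^{4n}m/2)=\frac1{4k}.$$

By Markov's inequality, more than $4\theta nm$ sets are marked with probability at most $1/2$. Hence there are a marking of at most $4\theta nm$ sets and a vector $t$ that cuts no unmarked set on any axis.

Each unmarked set lies in one cell, so it needs one box. By $\lceil\log_2m\rceil$ applications of Definition 1, each marked set splits into at most $2m$ sets of diameter less than $1/m^2=q$. By Lemma 1(a), it needs at most $2m$ boxes. The total is at most $2nm+8\theta nm^2$. ☐
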